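# The Smallest Reductions of Matrix Games to Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaserstein reduced an $m$ by $n$ matrix game to best $l^\infty$ approximation with $2m+2n+3$ affine functions, and to best $l^1$ approximation with $4m+4n+6$ affine functions, in $m+n+1$ variables. We find the smallest reductions of his kind when $m,n\ge5$. For both norms, $2m+2n$ functions and $m+n-1$ variables are sufficient and necessary. Arbitrary continuous reductions that preserve faces can save at most two functions. For the optimal strategies of one player, the least number of functions is $m+n$.

**Key words** Matrix games, Chebyshev approximation, least absolute deviations, size of reductions, lower bounds.

## Definitions

We begin by fixing terminology.

An *approximation problem of size* $(K,d)$ consists of $K$ affine functions $f_1,\dots,f_K$ on $\mathbb R^d$. In the $l^\infty$, or *Chebyshev*, case we minimize $\max|f_k|$. In the $l^1$ case we minimize $\sum|f_k|$. To treat both at once, put $\iota=1$ in the first case and $\iota=0$ in the second.

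Let $\Delta_k$ be the simplex of probability vectors with $k$ entries. We write $\mathbf 1$ for a column of ones, $e_i$ for a unit vector, and $t^-$ for $\max(-t,0)$. A number is added to, or compared with, a vector or matrix entry by entry.

A *solution* of the game with an $m$ by $n$ payoff matrix $A$ is a triple $(p,q,v)$ such that $p\in\Delta_m$ is a row, $q\in\Delta_n$ is a column, and $pA\ge v\ge Aq$. The solutions form a polytope $E(A)$. Since the value $v$ is unique, $E(A)$ is a copy of the set of equilibria $(p,q)$.

After scaling, and replacing $A$ by $-A^T$ if necessary, we assume that $|a_{ij}|\le1$ and $m\ge n\ge2$. We put
$$N=m+n.$$
Eliminating $p_m$ and $q_n$, we regard $E(A)$ as a subset of $\mathbb R^{N-1}$.

Fix $m,n$ and one of the two norms. A *reduction of size* $(K,d)$ assigns to every $A$ a problem $f_1^A,\dots,f_K^A$ of that size, together with a bijection $\Phi_A$ from $E(A)$ onto its set of minimizers $S(A)$. We call the reduction

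- *continuous* if the coefficients of the $f_k^A$ are continuous in $A$, and $\Phi_A(z)$ is continuous on the set of pairs $(A,z)$ with $z\in E(A)$;
- *face-preserving* if each $\Phi_A$ is a homeomorphism that matches the faces of $E(A)$ with those of $S(A)$;
- *rational* if the coefficients of the $f_k^A$ are rational functions of $A$ whose denominators do not vanish for $|a_{ij}|\le1$, and both $\Phi_A$ and $\Phi_A^{-1}$ are fractional-linear maps with coefficients polynomial in $A$.

Here a fractional-linear map is an affine map divided by an affine function that does not vanish on the set being mapped. A rational reduction is continuous and face-preserving. None of the definitions restricts degrees or computing time.

## Statement of results

The reduction of linear programs to matrix games goes back to Dantzig (1951) and was completed by Adler (2013). See Adler and von Stengel (2026) for the present state of that subject. Steiger (1981) cast a bounded feasible linear program as an $l^1$ problem of the same size; see also Bloomfield and Steiger (1983). Tillmann (2015) proved that linear programming is equivalent to basis pursuit.

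The closest work to ours is Vaserstein (2006a, 2006b). Theorems 1 and 2 of the second paper assert reductions of sizes
$$(2m+2n+3,\ m+n+1)\ \text{ for } l^\infty,\qquad (4m+4n+6,\ m+n+1)\ \text{ for } l^1 .$$
They are rational once their constants are fixed at $C=2$, $c=3$ (and the sign of $c$ in the last entry of formula (7) there is corrected). I know of no earlier lower bounds for the size of such reductions.

Our first theorem lowers all four numbers.

**Theorem 1.** For each of the two norms there is a rational reduction of size $(2m+2n,\ m+n-1)$. It takes $O(mn)$ arithmetic operations, and $S(A)=E(A)$.

The constructions are short. The main goal of this paper is to show that they cannot be improved. Most of our lower bounds use the hypothesis
$$n\ge5\quad\text{or}\quad m=n\ge3. \tag{1}$$

**Theorem 2.** Consider a reduction of size $(K,d)$, for either norm.

(a) If it is continuous, then $d\ge m+n-2$ and $K\ge m+3n-3$.

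(b) If it is face-preserving and (1) holds, then $d\ge m+n-2$ and $K\ge 2m+2n-10$.

(c) If it is continuous and face-preserving and (1) holds, then
$$K\ge m+n+d+\iota\ge 2m+2n-2+\iota .$$

Thus for square games no continuous reduction saves more than three functions over Theorem 1. For rational reductions the answer is exact.

**Theorem 3.** Assume (1). For either norm, every rational reduction has
$$K\ge2m+2n\quad\text{and}\quad d\ge m+n-1 .$$

Half of the functions can be dropped if we want the optimal strategies of only one player. Define *one-sided* reductions by replacing $E(A)$, in the definitions above, by its projection to the coordinates $(q,v)$.

**Theorem 4.** There is a continuous face-preserving one-sided reduction to Chebyshev approximation of size $(m+n,\ n-1)$. There is a rational one-sided reduction to $l^1$ approximation of size $(m+n,\ n)$. If (1) holds, each has the least $K$ and the least $d$ in its class.

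The $l^1$ construction in Theorem 4 is an explicit reduction of the kind given by Steiger; the new point there is its minimality.

## Proof of Theorem 1

Take $p_1,\dots,p_{m-1},q_1,\dots,q_{n-1},v$ as free variables, and define $p_m,q_n$ by $\sum p_i=\sum q_j=1$. Put
$$s_i=v-(Aq)_i,\qquad r_j=(pA)_j-v .$$
Then $E(A)$ is the set where the $2N$ affine functions $p_i,q_j,s_i,r_j$ are nonnegative. It is nonempty by the minimax theorem, and on it these functions are at most 2.

For the Chebyshev norm we shift by a constant, as Vaserstein does, and take
$$1-p_i,\quad 1-q_j,\quad 1-s_i,\quad 1-r_j. \tag{2}$$
The identity $\sum p_is_i+\sum q_jr_j=0$ shows that $p_i,q_j,s_i,r_j$ are never all positive. So the norm of (2) is at least 1 everywhere. It equals 1 exactly when all of $p_i,q_j,s_i,r_j$ lie in $[0,2]$, that is, on $E(A)$.

For the $l^1$ norm we use the familiar presentation of a polytope as a section of a simplex. Let $R_i$ and $R'_j$ be the row sums and the column sums of $A$. Take
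$$(2mn-mR_i)\,p_i,\quad (2mn+nR'_j)\,q_j,\quad n\,s_i,\quad m\,r_j. \tag{3}$$
All the weights are positive. Since
$$n\sum s_i+m\sum r_j=m\sum R_ip_i-n\sum R'_jq_j,$$
the functions (3) add up to the constant $4mn$. So their $l^1$ norm is at least $4mn$, with equality exactly when all of them are nonnegative. ∎

## Proof of Theorem 2

Call $f_k$ *tight* at a minimizer $x$ if $|f_k(x)|$ is the optimal value (Chebyshev case), or if $f_k(x)=0$ ($l^1$ case).

**Lemma 1.** Let the set $S$ of minimizers be bounded. Let $T$ be the set of indices of the functions that are tight on all of $S$.

(a) Suppose $\dim S\ge1$. Then no function outside $T$ is tight at a relative interior point of $S$, and
$$|T|\ge d-\dim S,\qquad K-|T|\ge\dim S+1-\iota .$$
Each facet of $S$ has a function outside $T$ that is tight on it. If every two facets meet, these functions are distinct.

(b) Suppose $S$ is a point and, in the Chebyshev case, the optimal value is positive. Then $|T|\ge d+\iota$.

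*Proof.* (a) In the Chebyshev case, $S$ is given by the inequalities $-\kappa\le f_k\le\kappa$, where $\kappa$ is the optimal value. Here $\kappa>0$, since otherwise $S$ would be an affine subspace.

In the $l^1$ case the sum of the convex functions $|f_k|$ is constant on $S$. So each of them is affine on $S$, and we may choose signs so that $f_k\ge0$ on $S$. The objective is affine on the polyhedron
$$\{f_k=0\ (k\in T),\quad f_k\ge0\ (k\notin T)\},$$
which contains $S$. A relative interior point of $S$ satisfies the inequalities strictly and minimizes the objective. Hence the objective is constant on this polyhedron, which is therefore $S$.

In both descriptions the equations coming from $T$ define the affine hull of $S$. The inequalities coming from the other functions are strict in the relative interior, and each facet is defined by one of them. Boundedness requires at least $\dim S$ two-sided inequalities, or $\dim S+1$ one-sided ones. One function can define two facets only in the Chebyshev case, and then those facets are disjoint.

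(b) If the linear parts of the tight functions have rank less than $d$, there is a line through $S$ on which these functions are constant. Near $S$ the objective is affine on this line, hence constant, contrary to uniqueness. So the rank is $d$. If exactly $d$ functions were tight in the Chebyshev case, we could decrease all their absolute values at once. ∎

Next we construct test games. Games with prescribed solutions go back to Bohnenblust, Karlin and Shapley (1950) and Gale and Sherman (1950). The use of squares of polynomials below is the standard argument for the neighborliness of cyclic polytopes (Gale, 1963).

For $q\in\mathbb R^n$, let $g_q$ be the polynomial of degree less than $n$ with $g_q(j)=q_j$ for $j\le n$. Define linear forms, written as rows, by
$$\ell_j(q)=\gamma_j\,g_q(j),\qquad j=1,\dots,m .$$
Here $\gamma_j=1$ for $j\le n$. For $j>n$ we take $\gamma_j>0$ so small that the entries of $\ell_j$ lie in $[-1,1]$. All the $\ell_j$ are positive at $\bar q=\mathbf 1/n$. Put
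$$Q_0=\{q\in\Delta_n:\ \ell_j(q)\ge0\text{ for all }j\},\qquad E_0=\Delta_n\times Q_0 .$$
We regard points of $E_0$ as triples $(p,q,0)$, padding rows of length $n$ with $m-n$ zeros.

Suppose (1) holds, and let $I\subset\{1,\dots,n\}$ and $J\subset\{1,\dots,m\}$ have at most two elements each. Then there is a point of $E_0$ at which, among $p_1,\dots,p_n,\ell_1,\dots,\ell_m$, exactly the $p_i$ with $i\in I$ and the $\ell_j$ with $j\in J$ vanish. This is clear when $m=n\ge3$. When $n\ge5$, take $g_q$ proportional to $\prod_{j\in J}(t-j)^2$. So $E_0$ has $n$ *row facets* $p_i=0$ and $m$ *column facets* $\ell_j=0$, and every two of these $N$ facets meet.

We return to arbitrary $m\ge n\ge2$. For an $n$ by $n$ matrix $B$, let $[B]$ be the matrix obtained by appending the rows $-\ell_{n+1},\dots,-\ell_m$. Put $A_0=[0]$. This game has value 0. No optimal strategy uses an appended row, because those rows lose against $\bar q$. Hence $E(A_0)=E_0$.

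For $z=(p^*,q^*)\in E_0$ and an $n$ by $n$ matrix $C$, put
$$B=(\mathrm{Id}-\mathbf 1p^*)\,C\,(\mathrm{Id}-q^*\mathbf 1^T),\qquad A(z,C)=[B].$$
As $C\to0$, the matrix $A(z,C)$ tends to $A_0$ uniformly in $z$.

Let $V\subset\mathbb R^n$ be the space of vectors with sum 0. Call $C$ *regular* if its bilinear form is nondegenerate on $V$. Equivalently, $w\mapsto Cw$ induces an isomorphism $V\to\mathbb R^n/\mathbb R\mathbf 1$. For regular $C$ there are unique columns $w_i$ and rows $u_j$, all with sum 0, such that
$$Cw_i\equiv-e_i \pmod{\mathbf 1},\qquad u_jC\equiv\ell_j \pmod{\mathbf 1^T}.$$
Computing $u_jCw_i$ in two ways gives
$$\ell_j(w_i)=-(u_j)_i. \tag{4}$$
Put $\tilde u_j=u_j$ for $j\le n$, and $\tilde u_j=u_j-p^*+e_j$ for $j>n$, as rows of length $m$.

**Lemma 2.** Let $C$ be regular, $I=\{i\le n:p_i^*=0\}$ and $J=\{j:\ell_j(q^*)=0\}$. The game $A(z,C)$ has value 0. Its equilibria are the pairs
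$$p=p^*+\sum_{j\in J}t'_j\tilde u_j,\qquad q=q^*+\sum_{i\in I}t_iw_i\qquad(t_i,t'_j\ge0)$$
that satisfy $p\ge0$ and $q\in Q_0$. In particular, if $z$ is in the relative interior of $E_0$, it is the only equilibrium.

*Proof.* We have $p^*B=0$ and $Bq^*=0$. So $z$ is an equilibrium and the value is 0.

A column $q$ is optimal if and only if $q\in Q_0$ and $t=-Bq\ge0$. In that case $p^*t=0$, so $t$ is supported on $I$. Also $C(q-q^*)\equiv Bq=-t$ modulo $\mathbf 1$, so $q-q^*=\sum t_iw_i$. The converse follows from $Bw_i=-e_i$ for $i\in I$.

Let $p'$ consist of the first $n$ entries of $p\in\Delta_m$. The row $p$ is optimal if and only if $p'B=\sum_{j\le m}t'_j\ell_j$, with all $t'_j\ge0$ and $t'_j=p_j$ for $j>n$. Evaluating at $q^*$ shows that $t'$ is supported on $J$. The row $u=p'-(p'\mathbf 1)p^*$ has sum 0, and $uC\equiv p'B$ modulo $\mathbf 1^T$. So $u=\sum t'_ju_j$, which gives the stated formula. The converse follows from $u_jB=\ell_j$ for $j\in J$. ∎

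Now we prove the theorem. In all three parts $\Phi_A$ is a homeomorphism. So $S(A)$ is a polytope of the same dimension as $E(A)$, and the relative interiors correspond, by invariance of domain. The zero game gives $d\ge N-2$.

*Parts (a) and (c).* Let $T$ be as in Lemma 1 for $S_0=S(A_0)$. Fix $z$ in the relative interior of $E_0$ and a regular $C$. For small $\varepsilon>0$ put $A=A(z,\varepsilon C)$. By Lemma 2, $S(A)$ is the single point $\Phi_A(z)$.

As $\varepsilon\to0$, this point tends to a relative interior point of $S_0$, and the optimal value tends to the one for $A_0$. So for small $\varepsilon$, only functions in $T$ can be tight at $\Phi_A(z)$. Lemma 1(b) gives
$$|T|\ge d+\iota. \tag{5}$$
Since $\dim S_0=2n-2$, Lemma 1(a) gives $K-|T|\ge2n-1-\iota$. Hence $K\ge d+2n-1\ge m+3n-3$, which is (a).

Under the hypotheses of (c), $S_0$ has $N$ facets and every two of them meet. So
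$$K\ge N+|T|, \tag{6}$$
and (c) follows from (5).

*Part (b).* It suffices to find a game $A$ such that $E(A)$ has dimension at most 8 and has $N$ facets, every two of which meet. Lemma 1(a) then gives $K\ge N+d-8\ge2N-10$.

If $n<5$, take $A_0$. Otherwise let $U=\{q:\deg g_q\le4\}$, let $B$ be the orthogonal projection onto $U^\perp$, and take $A=[B]$. The pair $(\bar q^T,\bar q)$ is an equilibrium with value 0. By complementary slackness,
$$E(A)=(\Delta_n\cap U)\times(Q_0\cap U).$$
Each factor has dimension 4. The polynomials $\prod_{j\in J}(t-j)^2$ with $|J|\le2$ show, as before, that the factors have $n$ and $m$ facets and that every two facets meet. ∎

## Proof of Theorem 3

We first bound $d$. In homogeneous coordinates, $\Phi_A^{-1}$ is given by an $N$ by $d+1$ matrix $\Psi(A)$ with polynomial entries.

For each $i,j$, the triple $z_{ij}=(e_i,e_j,a_{ij})$ solves all games in a nonempty open set, namely those with a strict saddle point at $(i,j)$. On that set the column $(z_{ij},1)$ lies in the column space of $\Psi(A)$. A minor that vanishes on an open set vanishes identically. So $(z_{ij},1)$ lies in the column space of $\Psi$ over the field of rational functions of $A$.

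Over that field the points $z_{ij}$ lie in no affine hyperplane. Indeed, an affine function vanishing at all of them cannot involve $v$, because $a_{11}+a_{22}-a_{12}-a_{21}\ne0$. It then vanishes at all vertices of $\Delta_m\times\Delta_n$, so it is zero. Thus $\Psi$ has rank $N$, and
$$d\ge N-1 .$$

By Theorem 2(c), $K\ge2N-1+\iota$. This settles the Chebyshev case.

It remains to rule out an $l^1$ reduction with $K=2N-1$. Suppose one exists. By (5) and (6),
$$|T|=d=N-1,$$
and there are exactly $N$ other functions, one function $f_F$ for each facet $F$ of $E_0$. Choose their signs so that $f_F^{A_0}\ge0$ on $S_0$. Within $S_0$, the function $f_F^{A_0}$ vanishes exactly on $\Phi_{A_0}(F)$. The objective function equals
$$H_A+2\sum_F(f_F^A)^-,\qquad\text{where}\quad H_A=\sum_{k\in T}|f_k^A|+\sum_Ff_F^A. \tag{7}$$
We will attach an element of $T$ to each of the $N$ facets and show that no element is used twice.

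**Step 1.** *If $A$ is close to $A_0$, then all $f_F^A\ge0$ on $S(A)$.*

Otherwise there are $A_\nu\to A_0$ and $x_\nu\in S(A_\nu)$ at which some $f_F^{A_\nu}$ is negative. Write $x_\nu=\Phi_{A_\nu}(z_\nu)$ and pass to a subsequence on which $z_\nu$ converges. The limit lies in $E_0$, so $x_\nu$ tends to some $x_0\in S_0$. Let $\bar x$ be a relative interior point of $S_0$, and put $h=\bar x-x_0$.

At $A_0$, the functions in $T$ and the sum $\sum_Ff_F$ are constant on $S_0$. So the one-sided derivative of $H_{A_\nu}$ at $x_\nu$ along $h$ tends to 0.

If $f_F^{A_0}(x_0)>0$, the term $(f_F^{A_\nu})^-$ vanishes near $x_\nu$ for large $\nu$. For every other $F$, the slope of $f_F^{A_\nu}$ along $h$ tends to $f_F^{A_0}(\bar x)>0$. So none of the terms $(f_F^{A_\nu})^-$ increases along $h$, and at least one decreases at a rate bounded away from 0. By (7), $x_\nu$ is not a minimizer for large $\nu$, a contradiction.

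**Step 2.** *There is $\delta>0$ with the following property. Let $z\in E_0$, $\|C\|<\delta$, $A=A(z,C)$ and $x=\Phi_A(z)$. Then $f_k^A(x)=0$ for all $k\in T$, and*
$$S(A)=\{\text{minimizers of }H_A\}\cap\{f_F^A\ge0\text{ for all }F\}. \tag{8}$$

Choose $\delta$ so that these matrices $A$ have entries in $[-1,1]$ and Step 1 applies to them. Every $f_k^A(x)$ is a rational function of $(z,C)$, defined throughout this region.

Take $z$ near a fixed relative interior point of $E_0$, and $C$ regular and small enough. Then $x$ is the only minimizer and all $f_F^A(x)>0$. By Lemma 1(b), all $d$ functions in $T$ vanish at $x$. Since this holds on an open set of pairs $(z,C)$, it holds identically.

The rational functions $f_F^A(x)$ are nonnegative on the region and not identically zero. So they are all positive on a dense subset of it. There, $H_A$ agrees with the objective near $x$, and hence $x$ minimizes the convex function $H_A$. By continuity, $x$ minimizes $H_A$ for every pair in the region. By Step 1, $H_A$ and the objective then have the same minimum, and (8) follows from (7).

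We keep the notation $A=A(z,C)$ and $x=\Phi_A(z)$. Call $(z,C)$ *admissible* if $z\in E_0$, $\|C\|<\delta$ and $C$ is regular. Call a vector $h\ne0$ *null* if every $f_k^A$ with $k\in T$ has slope 0 along $h$. On a line with a null direction, $H_A$ is affine and bounded below, hence constant.

Put $\eta_F=(0,w_i,0)$ for the row facet $p_i=0$, and $\eta_F=(\tilde u_j,0,0)$ for the column facet $\ell_j=0$. Let $\xi_F\in\mathbb R^d$ be the derivative of the fractional-linear map $\Phi_A$ at $z$ along $\eta_F$. It is a rational function of $(z,C)$, defined at all admissible pairs.

**Step 3.** *Let $L$ be a row or column facet. Let $\mathcal F$ be a set of at most two facets of the other kind, and let $Z$ be the intersection of $L$ with the facets in $\mathcal F$. There is a nonempty set of admissible pairs, open in $Z\times\mathbb R^{n\times n}$, on which:*

(i) *the vectors $\xi_F$, $F\in\mathcal F\cup\{L\}$, are linearly independent;*

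(ii) *$S(A)$ is a segment of positive length that starts at $x$ and has direction $\xi_L$;*

(iii) *at some point of $S(A)$ we have $f_G^A>0$ for all $G\ne L$, and if $\mathcal F$ is empty then $x$ is such a point;*

(iv) *every null vector is parallel to $\xi_L$.*

Take $z=(p^*,q^*)$ lying on exactly the listed facets, and let $I,J$ be as in Lemma 2. The vectors $e_i$, $i\in I$, are independent modulo $\mathbf 1$. So by the choice of a regular $C$ we can make the $w_i$, $i\in I$, any independent vectors in $V$.

Suppose $L$ is the row facet $p_i=0$. Choose $w_i$ close to $\bar q-q^*$, so that $\ell_j(w_i)>0$ for $j\in J$. By (4), the condition $p_i\ge0$ in Lemma 2 forces all $t'_j=0$. For small $\tau>0$, the point $z'=(p^*,q^*+\tau w_i)$ of $E_0$ lies on $L$ and on no other facet.

Suppose $L$ is the column facet $\ell_j=0$. Choose the $w_i$, $i\in I$, close to $q^*-\bar q$, so that $\ell_j(w_i)<0$. The condition $\ell_j(q)\ge0$ forces all $t_i=0$. By (4), for small $\tau>0$ the point $z'=(p^*+\tau u_j,q^*)$ of $E_0$ lies on $L$ and on no other facet.

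Now replace $C$ by $\varepsilon C$. This divides all $w_i$ and $u_j$ by $\varepsilon$ and keeps the signs above. For small $\varepsilon$, Lemma 2 shows that $E(A)$ is a segment starting at $z$ and containing $z+\varepsilon\tau\eta_L$. This gives (ii).

As $\varepsilon\to0$, the point $z+\varepsilon\tau\eta_L$ tends to $z'$. So its image satisfies (iii) for small $\varepsilon$. If $\mathcal F$ is empty, the same argument applies to $z$ itself.

The vectors $\varepsilon\eta_F$ tend to the original vectors $(0,w_i,0)$, $i\in I$, and $(u_j,0,0)$, $j\in J$. These limits are parallel to $E_0$. They are independent, because the $\ell_j$, $j\in J$, are independent and vanish at $q^*$, and hence are independent modulo $\mathbf 1^T$. The derivative of $\Phi_{A_0}$ is injective on vectors parallel to $E_0$, since $\Phi_{A_0}$ has a fractional-linear inverse on $S_0$. This gives (i) for small $\varepsilon$.

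The strict inequalities and the independence that we used persist under small changes of the pair within $Z\times\mathbb R^{n\times n}$. So (i)–(iii) hold on an open set.

Finally, let $h$ be null. Start at the point in (iii), and move slightly along whichever of $\pm h$ does not decrease $f_L^A$. By (8) we stay in $S(A)$. With (ii), this gives (iv).

**Step 4.** *For every facet $F$ there is $k(F)\in T$ such that, at all admissible pairs with $z\in F$, every function in $T\setminus\{k(F)\}$ has slope 0 along $\xi_F$.*

Let $c_{kF}(z,C)$ be the slope of $f_k^A$ along $\xi_F$. Take a pair from Step 3 with $L=F$ and $\mathcal F$ empty. We claim that at most one of the numbers $c_{kF}$, $k\in T$, is nonzero.

If a null vector exists, then all of them are zero by (iv). Otherwise the $d$ functions $y_k=f_k^A$, $k\in T$, are affine coordinates on $\mathbb R^d$. By Step 2 their origin is $x$, and
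$$H_A=H_A(x)+\sum_{k\in T}\bigl(|y_k|+\lambda_ky_k\bigr),\qquad |\lambda_k|\le1 .$$
So the minimizers of $H_A$ form a cone generated by coordinate half-axes.

Suppose $\xi_F$ has two nonzero coordinates. Take a point of $S(A)$ close to $x$ but different from it. Change one of these two coordinates slightly, in a direction that does not decrease $f_F^A$. By (8) and (iii), the new point lies in $S(A)$. It is off the line through $x$ with direction $\xi_F$, contrary to (ii). This proves the claim.

Thus for $k\ne k'$ the rational function $c_{kF}c_{k'F}$ vanishes on an open subset of $F\times\mathbb R^{n\times n}$, and therefore identically on that set. Rational functions on an affine space form a field. So all but at most one of the $c_{kF}$ vanish identically on that set, and we can choose $k(F)$ as required.

**Step 5.** *If $F\ne G$, then $k(F)\ne k(G)$.*

Suppose $k(F)=k(G)$. Consider an admissible pair with $z\in F\cap G$ at which $\xi_F$ and $\xi_G$ are independent. By Step 4, at most one function in $T$ has a nonzero linear part on the plane they span. So this plane contains a null vector.

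If $F$ and $G$ are of the same kind, apply Step 3 with $\mathcal F=\{F,G\}$ and any $L$ of the other kind. By (iv), $\xi_L$ lies in the plane spanned by $\xi_F$ and $\xi_G$. This contradicts (i).

If they are of different kinds, first apply Step 3 with $L=F$ and $\mathcal F=\{G\}$. By (iv), $\xi_F$ is null on an open subset of $(F\cap G)\times\mathbb R^{n\times n}$. By rationality, all $c_{kF}$ with $k\in T$ vanish at every admissible pair with $z\in F\cap G$. Now apply Step 3 with $L=G$ and $\mathcal F=\{F\}$. At the resulting pairs $\xi_F$ is null, so it is parallel to $\xi_G$ by (iv). This again contradicts (i).

Step 5 gives $|T|\ge N$, whereas $|T|=N-1$. So $K\ge2N$ in the $l^1$ case too. ∎

## Proof of Theorem 4

Put $D=A+3$, with entries in $[2,4]$. Consider the classical linear program
$$\sum y_j\to\max,\qquad y\ge0,\quad Dy\le1. \tag{9}$$
Its optimal value is $1/(v+3)\in[1/4,1/2]$. Its optimal solutions are the columns $y=q/(v+3)$ with $q$ optimal. Conversely, $q=y/\sum y_j$ and $v=1/\sum y_j-3$.

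For the Chebyshev norm we project from an interior point of (9), as in the radial transformation of Renegar (2016). Put $\theta=1/(8n)$, so that $\theta(D\mathbf 1)_i\le1/2$. On the hyperplane $\sum x_j=1$, of dimension $n-1$, consider the $m+n$ functions
$$-\frac{x_j}{\theta},\qquad \frac{(Dx)_i}{1-\theta(D\mathbf 1)_i}. \tag{10}$$
Their maximum $t(x)$ is positive, because $x\ge0$ implies $Dx>0$ on this hyperplane.

For $t>0$, we have $t(x)\le t$ if and only if $y=x/t+\theta\mathbf 1$ is feasible for (9). Here $\sum y_j=1/t+1/8$. So the minimum $t^*$ of $t(x)$ satisfies
$$\frac1{t^*}=\frac1{v+3}-\frac18,$$
and it is attained exactly at the points $x=t^*(y-\theta\mathbf 1)$ with $y$ optimal for (9).

Since $t^*\le8$ and $0\le y_j\le1/2$, all the functions (10) are at least $-32n$ at these points. Add $32n$ to each function. The resulting Chebyshev objective is at least $32n+t(x)$, with equality at these points. So they are its minimizers, and its optimal value determines $v$. The bijection is continuous in $(A,q,v)$ and affine in $q$ for fixed $A$, so it preserves faces.

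For the $l^1$ norm, put $s=1-Dy$ and $\omega_j=\sum_iD_{ij}-1>0$. Take the $m+n$ functions $s_i$ and $\omega_jy_j$ of $y\in\mathbb R^n$.

To find the minimizers, let $p$ be any optimal row, and put $\pi=p/(v+3)$ and $\rho=\pi D-1$. Then $0\le\pi_i\le1/2$ and $0\le\rho_j\le\omega_j$. We have
$$\sum s_i+\sum\omega_jy_j=m-\sum y_j=m-\sum\pi_i+\pi s+\rho y .$$
So the objective equals
$$m-\frac1{v+3}+\sum_i(\pi_is_i+2s_i^-)+\sum_j(\rho_jy_j+2\omega_jy_j^-).$$
Every term of the two sums is nonnegative. They all vanish exactly when $y$ is feasible for (9) and $\sum y_j=1/(v+3)$. This gives the required rational reduction.

For the lower bounds, repeat the proof of Theorem 2(c) with $Q_0$ in place of $E_0$. The polytope $Q_0$ has dimension $n-1$ and has $m$ facets, every two of which meet. Lemma 2 again supplies nearby games with a unique optimal column in its relative interior. So every continuous face-preserving one-sided reduction satisfies
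$$d\ge n-1,\qquad K\ge m+d+\iota .$$
This proves the assertion for the Chebyshev norm.

For a rational one-sided reduction, apply the argument that opens the proof of Theorem 3 to the points $(e_j,a_{ij})$. They lie in no affine hyperplane, because $a_{11}-a_{21}\ne0$ as a rational function. Hence $d\ge n$, and $K\ge m+n$ for the $l^1$ norm. ∎

**Remark.** The bound $K-d\ge m+n+\iota$ in Theorem 2(c) is attained for both norms. For $l^\infty$, use (2). For $l^1$, add the objectives of the one-sided problems for $A$ and $-A^T$, in separate variables. That construction did not use $m\ge n$, and the sum has size $(2m+2n,\ m+n)$.

**Remark.** Some hypothesis like (1) is needed in Theorem 3. When $n=2$, the functions $1-q_1$ and $1-q_2$ in (2) can be replaced by the single function $q_1-q_2$. We have not determined the exact minimum outside (1).

**Remark.** Our lower bounds concern reductions that come with a bijection, as in Vaserstein's theorems. They say nothing about procedures that are only required to produce one equilibrium.
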